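\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Boosting on a Single Copy: A Tight Hard-Core Lemma for Binary Classification of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boosting combines weak classifiers by a vote, and a vote on a quantum state uses one copy per classifier. This blocks the usual proof of the hard-core lemma, the complexity-theoretic form of boosting, when the input is quantum. Here we replace the vote by an operator continued fraction that can be measured on a single copy. We obtain a tight nonuniform hard-core lemma for two labels. If small circuits predict a bit from a quantum state with probability at most $p$, then polynomially smaller circuits can barely distinguish the labelled state from one on which no measurement at all exceeds $p$. For circuits with quantum advice, this gives a tight XOR lemma and privacy amplification at the rate of an erasure channel. We also show that, unlike for classical inputs, the restriction to two labels is necessary relative to a classical oracle. The lemma then fails for three labels, even with subexponential loss in circuit size. With many labels, prediction can be almost impossible for small circuits although every indistinguishable labelled state almost determines its label.
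\end{abstract}

\maketitle

\textit{Introduction---}
Boosting turns classifiers that are slightly better than guessing into an accurate one~\cite{FS}. Its contrapositive is Impagliazzo's hard-core lemma~\cite{Imp,KS}: a label that small circuits sometimes get wrong must look random on part of the inputs. In the tight form of Holenstein~\cite{Hol}, the lemma accounts for all of the computational error by true randomness. This allows information-theoretic arguments to be used against bounded adversaries.

Wang, Ma, Hsieh and Yung~\cite{WMHY} extended AdaBoost to probabilistic classifiers and observed that $T$ weak measurements can then be combined, provided that $T$ copies of the input state are available. Later quantum boosting algorithms improve the running time for classical inputs~\cite{AM,IdW,ACNdW}. The hard-core lemma is also known for quantum circuits with classical inputs~\cite{BS}. However, a receiver or an eavesdropper usually holds just one copy of a state, and hardness with one copy says little about a classifier that uses many.

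Chen, Chung, Lai, Vadhan and Wu~\cite{CCLVW} identified the amplification of acceptance probabilities as a classical step that fails on quantum inputs. They also showed that the general dense model theorem, a close relative of the hard-core lemma, is false for quantum states. Bostanci, Qian, Spooner and Yuen~\cite{BQSY} obtained an XOR lemma for quantum inputs by a different route, through parallel repetition. To our knowledge, no hard-core lemma for a single copy of a quantum state was known.

In this Letter we prove one, with no loss in the success probability. In the language of entropies, unpredictability and pseudo-min-entropy agree for a bit with quantum side information. For classical side information they agree for every small alphabet~\cite{Zheng}. We show that for quantum side information, relative to an oracle, they already differ for a trit.

\textit{Binary Classification---}
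An \emph{ensemble} is a family $\rho=(\rho_y)$ of positive operators on $n$ qubits whose traces $\pi_y$, the \emph{priors}, sum to one. Until stated otherwise the label is $y\in\{0,1\}$. A \emph{classifier} is a POVM $(M_y)$, and it succeeds with probability $\sum_y\tr M_y\rho_y$. By semidefinite duality, the best success probability is
\begin{equation}\label{eq:P}
P(\rho)=\min\{\tr\omega:\ \omega\succeq\rho_y\text{ for all }y\}.
\end{equation}
Throughout, a scalar also denotes that multiple of the identity.

A \emph{test} sees both the state and its label. It is a family $A=(A_y)$ with $0\preceq A_y\preceq1$, and it accepts with probability $A(\rho)=\sum_y\tr A_y\rho_y$. For example, a test may run a weak classifier and check its answer. A \emph{query} to $A$ is a controlled use of a unitary that has $A_y$ as its top-left block, or of its inverse. Such a block-encoding is obtained by running a unitary circuit for the test forwards and backwards.

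Circuits are nonuniform and use a fixed finite universal gate set closed under inverses. Their \emph{size} counts gates and qubits. A circuit with \emph{quantum advice} may start some of its qubits in an arbitrary fixed state. An ensemble $\sigma$ on the same space is an \emph{$(s,\gamma)$-model} of $\rho$ if $|A(\rho)-A(\sigma)|\le\gamma$ for all tests of size at most $s$.

\textit{Conventional Boosting---}
Suppose that small circuits err on classical inputs with probability at least $\delta$. The tight hard-core lemma finds a part of the input distribution, of weight $2\delta$, on which the label looks like a fair coin. Replacing it there by a real coin gives a model $\sigma$ with $P(\sigma)\le1-\delta$. Closely related formulations appear in~\cite{MT,Zheng}.

Only the statement about models can extend to quantum inputs. Two distinct nonorthogonal pure states force a positive error, yet neither has a smaller part that could serve as a hard core.

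The minimax proof of the classical lemma~\cite{Imp} has two steps. If there is no model, then some weighted average $A=\sum_t\alpha_tA^{(t)}$ of weak tests scores higher on $\rho$ than on every hard ensemble. One then evaluates this average on the given input and applies a threshold. The first step works for quantum states. The second needs many copies, and it is the step we replace.

\textit{Single-Copy Boosting---}
Below, $\tilde O$ hides powers of $\log(1/\gamma)$.

\begin{thm}[Boosting on one copy]\label{thm:boost}
Let $\rho$ be a binary ensemble with positive priors, let $\max_y\pi_y\le p\le1$, and let $0<\gamma<1/2$. Suppose a test $A$ satisfies $A(\rho)\ge A(\sigma)+\gamma$ for every $\sigma$ with the same priors and $P(\sigma)\le p$. Then Algorithm~\ref{alg}, given three suitable real numbers, classifies one copy of the input with success probability at least $p+\gamma/12$. It makes $\tilde O(\gamma^{-4})$ queries to $A$, whatever the dimension.
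\end{thm}

\begin{proof}
The duality step and the implementation are in the appendix. Duality gives numbers $c_0,c_1\in[-2,1]$ and $\lambda\in[0,2]$, and operators $N_0,N_1$, such that $B_y:=A_y-c_y$ satisfies
\begin{gather}
N_y\succeq0,\qquad N_y\succeq B_y\succeq-1,\qquad N_0+N_1=\lambda,\label{eq:dual}\\
\textstyle\sum_y\tr B_y\rho_y\ge\lambda p+\gamma.\label{eq:gain}
\end{gather}
Thus $(N_y/\lambda)$ is a strong classifier, but it solves a semidefinite program of exponential size. For commuting operators we could use the positive parts of the $B_y$ instead. In general the positive part of $B_y$ need not lie below $N_y$. We will use only the existence of the $N_y$, to show that an explicit matrix is positive.

Put $\eta=\gamma/4$, $\mu=\lambda+\eta$ and $B_j=B_{j\bmod2}$. On finitely supported sequences of vectors $(v_j)_{j\in\mathbb Z}$, consider the quadratic form
\begin{equation}\label{eq:form}
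\mu\sum_j\|v_j\|^2-\frac12\sum_j\langle v_j+v_{j+1},B_j(v_j+v_{j+1})\rangle .
\end{equation}
By \eqref{eq:dual},
\[
\tfrac12\langle v+w,B_y(v+w)\rangle\le\langle v,N_yv\rangle+\langle w,N_yw\rangle .
\]
Each $v_j$ occurs in one even and one odd term of the second sum, so the form is at least $\eta\sum_j\|v_j\|^2$.

Let $G_j$ be the matrix of this form on the sites $1,\dots,j$. It is block tridiagonal, with diagonal blocks $\Delta=\mu-(B_0+B_1)/2$ and blocks $-B_i/2$ between sites $i$ and $i+1$. We have shown that $G_j\succeq\eta$. Define $R_0=0$ and
\begin{equation}\label{eq:RY}
R_j=\bra jG_j^{-1}\ket j\succ0,\qquad Y_j=\tfrac12B_j+\tfrac14B_jR_jB_j ,
\end{equation}
the first for $j\ge1$ and the second for $j\ge0$. Taking a Schur complement gives the continued fraction
\begin{equation}\label{eq:cf}
R_j^{-1}=\Delta-\tfrac14B_{j-1}R_{j-1}B_{j-1}=\mu-Y_{j-1}-\tfrac12B_j .
\end{equation}
Set $X_j=(\mu-Y_{j-1}+Y_j)/2$ and write $|C|^2=C^\dagger C$. Then \eqref{eq:cf} yields
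\begin{align*}
2X_j&=\big|R_j^{-1/2}+\tfrac12R_j^{1/2}B_j\big|^2\succeq0,\\
2(X_j-B_j)&=\big|R_j^{-1/2}-\tfrac12R_j^{1/2}B_j\big|^2\succeq0 .
\end{align*}

Let $J=\lceil2/\eta\rceil$, and let $\bar X_y$ be the average of the $X_j$ with $1\le j\le2J$ and $j\equiv y\pmod2$. Then $\bar X_y\succeq0$ and $\bar X_y\succeq B_y$. Their sum telescopes:
\[
\bar X_0+\bar X_1=\mu+\frac{Y_{2J}-Y_0}{2J}\preceq\lambda+2\eta .
\]
Here we used $Y_{2J}-Y_0=\frac14B_0R_{2J}B_0\preceq\Delta\preceq4$, which follows from $R_{2J+1}^{-1}\succ0$.

Hence $M_0=\bar X_0/(\lambda+2\eta)$ and $M_1=1-M_0$ form a POVM with $M_y\succeq B_y/(\lambda+2\eta)$. By \eqref{eq:gain}, it succeeds with probability at least
\[
\frac{\lambda p+\gamma}{\lambda+2\eta}\ge p+\frac\gamma6 .
\]
We do not evaluate \eqref{eq:cf} recursively. By \eqref{eq:RY}, each $R_j$ needs only one inversion of a matrix with condition number $O(1/\gamma)$. This lets us measure $M_0$ to accuracy $\gamma/12$ with $\tilde O(\gamma^{-4})$ queries.
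\end{proof}

\begin{algorithm}[H]
\caption{Single-copy vote}\label{alg}
\begin{algorithmic}[1]
\State Input one state, queries to $A$, and $c_0,c_1,\lambda$;
\State $\eta\gets\gamma/4$, $J\gets\lceil2/\eta\rceil$, $B_y\gets A_y-c_y$;
\State Block-encode $G_j^{-1}$ and then $Y_j$, controlled on $j\le2J$;
\State Block-encode
\[
M_0=\frac{\lambda+\eta+\frac1J\sum_{j=1}^{2J}(-1)^jY_j}{2(\lambda+2\eta)};
\]
\State Estimate an eigenvalue $x\in[0,1]$ of $M_0$ on the input;
\State Output $0$ with probability $x$, and $1$ otherwise.
\end{algorithmic}
\end{algorithm}

The Schur complements above follow Dritschel's proof of the operator Fej\'er--Riesz theorem~\cite{Dri}. Constraints such as \eqref{eq:dual} are studied qualitatively in operator algebras under the name of Riesz interpolation~\cite{Kav,FKPT}. That theory suggested both this construction and the obstruction below: two reflections generate an amenable group, while three need not.

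\textit{Quantum Hard-Core Lemma---}
Combining Theorem~\ref{thm:boost} with the minimax step gives our main result.

\begin{thm}[Tight hard-core lemma]\label{thm:hc}
There is an absolute constant $C$ with the following property. Let $\rho$ be a binary ensemble on $n$ qubits, let $s\ge n$, and let $0<\gamma<1/2$. Suppose no classifier of size $(s/\gamma)^C$ succeeds on $\rho$ with probability above $p$. Then $\rho$ has an $(s,\gamma)$-model $\sigma$ with the same priors and
\[
P(\sigma)\le p .
\]
This holds when classifiers and tests both have quantum advice, and when neither does. It also holds relative to every classical oracle.
\end{thm}

The bound is tight, because checking a classifier is a test. Any $(s,\gamma)$-model therefore limits classifiers of size slightly below $s$ to success $P(\sigma)+\gamma$. For equal priors, the theorem says that two states with computational distinguishing advantage at most $\beta$ look like two states at trace distance at most $\beta$. No assumption is made on how the states are prepared.

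\begin{cor}[Amplification and extraction]\label{cor}
There is an absolute constant $C'$ with the following property. Let $\rho$ have equal priors and let $0<\epsilon<1/2$. Suppose no classifier of size $(sL/\epsilon)^{C'}$ with quantum advice succeeds with probability above $(1+\beta)/2$. Give $L$ independent inputs to a circuit of size $s$ with quantum advice.

(a) It predicts the parity of the labels with probability at most $(1+\beta^L)/2+\epsilon$.

(b) A public random Toeplitz hash of the labels gives
\[
(1-\beta)L-O\Big(\sqrt{L\log(1/\epsilon)}+\log(1/\epsilon)\Big)
\]
bits that it distinguishes from uniform with advantage at most $\epsilon$.
\end{cor}

Both $\beta^L$ and the rate $1-\beta$ are what one gets when the input simply reveals the label with probability $\beta$. For $0<\beta<1$, this rate is strictly larger than the rate $\log_2\frac2{1+\beta}$ suggested by the probability of guessing all labels.

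\textit{More Than Two Labels---}
The path in \eqref{eq:form} becomes a branching tree when there are more labels, and the boundary terms no longer average out. The next theorem shows that no relativizing argument avoids this obstruction.

\begin{thm}[Failure beyond two labels]\label{thm:sep}
In each case below, for arbitrarily large $n$, there are a classical oracle and an ensemble on $n$ qubits with the stated properties relative to that oracle. ``Efficient'' means of size $2^{\Omega(n^{1/3})}$ with quantum advice.

(a) There are three labels. Efficient classifiers succeed with probability at most $1/2+o(1)$. Every $(n^2,c)$-model has $P(\sigma)\ge1/2+c$, for an absolute constant $c>0$.

(b) There are $k$ labels, where $k>m\ge2$ are any fixed integers. Efficient classifiers succeed with probability at most $m/k+o(1)$. Every $(n^2,\gamma)$-model has
\[
P(\sigma)\ge1-1/m-3\sqrt\gamma-o(1).
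\]
The tests used against the models need no advice.
\end{thm}

For $m=2$, the example in (b) is easy to describe. The oracle gives the neighbours in a finite tree whose edges are properly coloured with $k$ colours. The input is the equal superposition of the two endpoints of an edge, and the label is its colour. A test can check this form. On any state of this form, an unbounded observer succeeds half of the time by measuring the vertex and naming the colour of its edge towards the root. We construct trees in which small circuits cannot find that direction, which limits them to $2/k+o(1)$.

Taking $k=m^2$ large makes the efficient success probability close to $0$, while that of every accurate model is close to $1$.

\textit{Discussion and Conclusion---}
For two labels, one copy of a quantum state suffices for the tight hard-core lemma. For three labels this is false relative to an oracle. Table~\ref{tab} compares the cases.

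\begin{table}[t]
\caption{Does computational hardness of prediction imply a model that is equally hard for unbounded observers?}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Input & Two labels & Three or more labels\\
\hline
Classical & Yes~\cite{Hol} & Yes, for small alphabets~\cite{Zheng}\\
Quantum & Yes (Thm.~\ref{thm:hc}) & No, with an oracle (Thm.~\ref{thm:sep})\\
\hline
\end{tabular}
\end{table}

Our positive results are nonuniform. They do not give an efficient method for finding the weights of the weak tests or for preparing the model. We have not optimized the exponent in Theorem~\ref{thm:boost}. It also remains open whether the oracle in Theorem~\ref{thm:sep} can be replaced by a standard cryptographic assumption.

\appendix

\section{Proof of Theorem~\ref{thm:boost}}

\textit{Duality.}
Let $\mathcal K$ be the set of ensembles with priors $\pi$ and $P(\sigma)\le p$. It is compact and convex, and it is nonempty because $p\ge\max_y\pi_y$. Put $\theta=\max_{\sigma\in\mathcal K}A(\sigma)$. We claim that $\theta$ is also the value of
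\begin{equation}\label{eq:sdp}
\begin{gathered}
\max\ A(\sigma)-2\xi\quad\text{subject to}\\
0\preceq\sigma_y\preceq\omega,\quad\tr\sigma_y=\pi_y,\quad\tr\omega\le p+\xi,\quad\xi\ge0 .
\end{gathered}
\end{equation}
By \eqref{eq:P}, the choice $\xi=0$ gives $\theta$.

Conversely, take a feasible point and enlarge $\omega$ until $\tr\omega=p+\xi$. Let $a=p/(p+\xi)$. Since $a\pi_y\le\pi_y\le p$, the segment from $a\sigma_y$ to $a\omega$ contains an operator $\sigma'_y$ of trace $\pi_y$. We have $a\sigma_y\preceq\sigma_y'\preceq a\omega$. Hence $\sigma'\in\mathcal K$ and $aA(\sigma)\le\theta$. As $\theta\le1$ and $p\ge1/2$, this gives $A(\sigma)\le\theta+2\xi$ and proves the claim.

Program \eqref{eq:sdp} is strictly feasible, so its dual attains the value $\theta$. Let $N_y\succeq0$, $c_y\in\mathbb R$ and $\lambda\ge0$ be the multipliers of $\sigma_y\preceq\omega$, $\tr\sigma_y=\pi_y$ and $\tr\omega\le p+\xi$, respectively. They satisfy
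\[
\begin{gathered}
N_0+N_1=\lambda\le2,\qquad A_y-c_y\preceq N_y,\\
\textstyle\lambda p+\sum_y\pi_yc_y\le\theta .
\end{gathered}
\]
These conditions still hold after replacing $c_y$ by $\min\{c_y,1\}$, and they force $c_y\ge-2$. This proves \eqref{eq:dual}. Together with $A(\rho)\ge\theta+\gamma$, it proves \eqref{eq:gain}.

\textit{Implementation.}
A block-encoding of $H$ has normalization $\alpha$ if its block is $H/\alpha$. We use the following results from~\cite{GSLW}, with error $\xi$.

(i) Block-encodings can be multiplied and linearly combined. Normalizations multiply in the first case, and add with the absolute values of the coefficients in the second.

(ii) If $H\succeq\eta$ has normalization $O(1)$, then $H^{-1}$ can be encoded with normalization $O(1/\eta)$, using $O(\eta^{-1}\log\frac1{\eta\xi})$ calls.

(iii) If a Hermitian $H$ has normalization $\alpha$, then controlled $e^{iH}$ costs $O(\alpha+\log\frac1\xi)$ calls.

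Pad $G_j$ to $2J$ sites by adding uncoupled diagonal blocks $\Delta=G_1\succeq\eta$. The padded matrix is
\[
\Delta\otimes1-\tfrac12\textstyle\sum_yB_y\otimes S_{y,j},
\]
where $S_{y,j}$ is the adjacency matrix of the edges of parity $y$ in the path $1,\dots,j$. These edges form a matching. So the matrix can be encoded, controlled on $j$, with $O(1)$ queries and normalization $O(1)$.

By (i) and (ii), $\tilde O(1/\gamma)$ queries encode $Y_j$ with normalization $O(1/\gamma)$. The same holds for $\bar X_0$, by averaging over $j$ in superposition. Since $\lambda+2\eta\ge\gamma/2$, this encodes $M_0$ with normalization $O(\gamma^{-2})$. By (iii), controlled $e^{iM_0}$ costs $\tilde O(\gamma^{-3})$ queries.

Phase estimation with precision and failure probability $\gamma/48$ uses this unitary $\tilde O(1/\gamma)$ times. After the estimate is clipped to $[0,1]$, the effect of output $0$ is a function of $M_0$ that is within $\gamma/24$ of $M_0$. All other errors can be made smaller than $\gamma/24$ in total, at polylogarithmic cost. The success probability is therefore at least $p+\gamma/12$. The number of additional gates is polynomial in $1/\gamma$ and in the number of qubits of a query. \qed

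\section{Proof of Theorem~\ref{thm:hc} and Corollary~\ref{cor}}

Constant classifiers show that $p\ge\max_y\pi_y$. If $p\ge1$, take $\sigma=\rho$. Otherwise both priors are positive. Suppose that $\mathcal K$ contains no $(s,\gamma)$-model.

The tests of size at most $s$ and their complements form a compact set. By the minimax theorem, some mixture $A$ of them satisfies $A(\rho)-A(\sigma)\ge\gamma$ for all $\sigma\in\mathcal K$. Sample $T=O(n/\gamma^2)$ tests from this mixture and let $\bar A$ be their average. The matrix Hoeffding inequality~\cite{Tropp} gives
\[
\Pr[\|\bar A_y-A_y\|>\gamma/4]\le2^{n+1}e^{-\Omega(T\gamma^2)} .
\]
So some sample satisfies $\bar A(\rho)-\bar A(\sigma)\ge\gamma/2$ on $\mathcal K$. Taking $T$ to be a power of two, we can run $\bar A$ with a circuit of size $\mathrm{poly}(s/\gamma)$. Without advice, Theorem~\ref{thm:boost} now gives a classifier of size $\mathrm{poly}(s/\gamma)$ with success above $p$, a contradiction.

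With advice, we must simulate the queries from copies of the advice state. Write $\bar A_y=\bra\chi H_y\ket\chi$. Here $\ket\chi$ consists of all the purified advice states and ancillas, and $H_y$ is the accepting projector conjugated by the circuit.

As in~\cite{LMR}, apply controlled $e^{\pm i\tau H_y}$ to the input and a fresh copy of $\ket\chi$, and discard the copy. Expanding to first order shows that this implements controlled $e^{\pm i\tau\bar A_y}$ up to $O(\tau^2)$ in diamond norm. Thus $O(1/\xi)$ copies implement controlled $e^{\pm i\bar A_y/2}$ with error $\xi$.

For $\|H\|\le1/2$, a block-encoding of $H$ with constant normalization and error $\xi$ costs $O(\log\frac1\xi)$ uses of controlled $e^{\pm iH}$~\cite{GSLW}. Constant normalization is enough for the implementation above. A sufficiently small $\xi=\mathrm{poly}(\gamma)$ therefore gives the same contradiction. Every step treats the tests as black boxes, so the proof relativizes. \qed

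\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:hc} with test size $\mathrm{poly}(s,L)$ and $\gamma=\epsilon/(4L)$. The model has equal priors and $\|\sigma_0-\sigma_1\|_1\le\beta$. Replace the $L$ labelled inputs by copies of $\sigma$ one at a time, supplying the others as advice. In each experiment of the corollary, this changes the acceptance probability by at most $\epsilon/4$.

For (a), the best bias for the parity in the model is $\|(\sigma_0-\sigma_1)^{\otimes L}\|_1\le\beta^L$.

For (b), the Holevo information of two equiprobable states, in bits, is at most their trace distance~\cite{BH}. So in the model each label has conditional entropy at least $1-\beta$. By quantum asymptotic equipartition~\cite{TCR}, the $\epsilon/8$-smooth conditional min-entropy of the $L$ labels is at least
\[
(1-\beta)L-O\Big(\sqrt{L\log(1/\epsilon)}+\log(1/\epsilon)\Big),
\]
with an absolute constant because each label is a bit. Two-universal hashing extracts all but $O(\log\frac1\epsilon)$ of these bits to within trace distance $\epsilon/2$~\cite{TSSR}.
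\end{proof}

\section{Finite Trees with a Hidden Root}

Let $\mathsf G$ be the free product of $b\ge2$ cyclic groups of order $m$, with generators $g_1,\dots,g_b$. Constants may depend on $b$ and $m$. Every element has a unique reduced word. Its letters are nonidentity elements of the factors, and consecutive letters come from different factors. Write $|w|$ for the length of this word and $\mathsf B(t)=\{w:|w|\le t\}$.

The next lemma gives a finite set that looks translation invariant. The use of nested dead ends is inspired by~\cite{GHV}, and the analysis is a composed adversary argument in the style of~\cite{Amb}.

\begin{lem}\label{lem:tree}
For every integer $r\ge2$ there is a random set $F$, with $\mathsf B(r+1)\subseteq F\subseteq\mathsf B(O(r^3))$, that has the following property. For $|g|\le r$, every quantum algorithm with $q$ membership queries distinguishes $F$ from $gF$ with advantage at most
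\[
(|g|+1)/r+2\sqrt{q2^{-r}} .
\]
\end{lem}

\begin{proof}
\textit{Construction.}
Let $\kappa=r^{-2}$, $\ell=128r^2$ and $\Lambda=(2r+1)\ell$. For each word and each $i\in\{1,\dots,r\}$, independently place a \emph{mark of type $i$} on the word with probability $\kappa$. Call $w$ \emph{dead} if some prefix $v$ of $w$ has a mark of a type $i$ with $|w|-|v|\ge2i\ell$. Let $F^\infty$ be the set of words that are not dead, and put $F=F^\infty\cap\mathsf B(\Lambda+r)$. No word shorter than $2\ell$ is dead, so $\mathsf B(r+1)\subseteq F$.

The prefixes of $w$ form the geodesic from the identity $e$ to $w$. Using geodesics from $g$ instead defines a set with the law of $gF^\infty$. The geodesics from $e$ and from $g$ to $w$ contain the same vertices, apart from prefixes of $g$. So the two sets coincide unless a prefix of $g$ is marked, which has probability at most $(|g|+1)/r$.

Both $\mathsf B(\Lambda+r)$ and its translate by $g$ contain $\mathsf B(\Lambda)$. It remains to compare $F^\infty\cap U$ with $F^\infty\cap U'$, for fixed finite sets $U,U'\supseteq\mathsf B(\Lambda)$.

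\textit{What a query reveals.}
For $1\le i\le r$, let block $i$ consist of the depths $(r-i)\ell+j$ with $1\le j\le\ell$. Thus block $r$ is nearest the root. Let $x$ record, for every $i$, the marks of type $i$ in block $i$. Fix all other marks.

A mark of $x$ at position $(i,j)$ kills its descendants from depth $(r+i)\ell+j\le\Lambda$ onwards. This depth increases with $(i,j)$ in lexicographic order. For $|w|\ge r\ell$, let $z_x(w)$ be the least position $(i,j)$ that $x$ marks on the path to $w$, or $\infty$ if there is none.

If $z_x(w)=z_{x'}(w)\ne\infty$, then the query $w$ has the same answer for $(x,U)$ and for $(x',U')$. Indeed, $w$ is dead in both cases or in neither, and it is dead if $|w|>\Lambda$. Queries shorter than $r\ell$ always have the same answer. Let $\mathcal D_w$ be the event that $z_x(w)=z_{x'}(w)\ne\infty$ fails.

We construct a coupling $(x,x')$, with both marginals correct, such that
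\begin{equation}\label{eq:coupling}
\E[1_{\mathcal D_w}\phi(x)\phi'(x')]\le2^{-r}\|\phi\|_2\|\phi'\|_2
\end{equation}
for all $w$ and all nonnegative $\phi,\phi'$. Call the best constant in such an inequality the \emph{norm} of the event. It is an operator norm on $L_2$. Hence it multiplies over independently coupled components, and it equals one for the sure event.

\textit{One block.}
Obtain $x'$ by resampling each mark variable with probability $\tau=1/64$. For one variable, the event of being unmarked in both has norm $1-\tau\kappa$. The event of being marked only in $x$ has norm at most $\tau\sqrt\kappa$.

Let $\zeta,\zeta'$ be the first marked positions on a given path. The event $\zeta=j<\zeta'$ has norm at most $(1-\tau\kappa)^{j-1}\tau\sqrt\kappa$. The functions $\phi1_{\zeta=j}$ are orthogonal for different $j$. By Cauchy--Schwarz, the event $\zeta<\zeta'$ therefore has norm at most
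\[
\Big(\sum_{j\ge1}(1-\tau\kappa)^{2j-2}\tau^2\kappa\Big)^{1/2}\le\sqrt\tau .
\]
The same holds for $\zeta'<\zeta$. The event $\zeta=\zeta'=\infty$ has norm $(1-\tau\kappa)^\ell\le e^{-2}$. The total is at most $1/4+e^{-2}<1/2$.

\textit{Several blocks.}
Couple the top block as above. Then treat the subtrees below its last level independently. If the path to a subtree has $\zeta=\zeta'\ne\infty$, give that subtree the same random marks in $x$ and $x'$. Otherwise use the coupling for $r-1$ blocks there. Both marginals are correct.

The event $\mathcal D_w$ requires the corresponding event in the top block and also in the subtree that contains $w$. Condition on the two top blocks and apply the induction hypothesis to that subtree. Then apply the one-block bound to the conditional $L_2$ norms of $\phi$ and $\phi'$. This proves \eqref{eq:coupling}.

\textit{Query bound.}
Let $\psi_x$ and $\psi'_{x'}$ be the purified states of the algorithm with the two oracles. Let $\Pi^w$ project onto the query $w$. One query changes $\E\langle\psi_x,\psi'_{x'}\rangle$ by at most
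\[
2\sum_w\E\big[1_{\mathcal D_w}\|\Pi^w\psi_x\|\,\|\Pi^w\psi'_{x'}\|\big]\le2\cdot2^{-r},
\]
by \eqref{eq:coupling} and Cauchy--Schwarz. After $q$ queries we have $\E\|\psi_x-\psi'_{x'}\|^2\le4q2^{-r}$. The mean acceptance probabilities thus differ by at most $2\sqrt{q2^{-r}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}

All limits below are for $r\to\infty$.

\textit{The oracle.}
Draw $F$ from Lemma~\ref{lem:tree}. Name its elements by a uniformly random injection $\nu$ into strings of length $\Theta(r^3)$, long enough to name all of $\mathsf B(\Lambda+2r)$.

For $1\le i\le b$, let $u_i$ send $\nu(w)$ to $\nu(wg_i^{-1})$ whenever the whole coset $w\langle g_i\rangle$ lies in $F$, and let it fix all other strings. The oracle computes these permutations. Since $u_i^m=1$, a circuit can apply them in place, and they define a unitary representation $g\mapsto u_g$ of $\mathsf G$. With $\ket o=\ket{\nu(e)}$, we have $u_g\ket o=\ket{\nu(g^{-1})}$ for $|g|\le r$.

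Let $Z_i$ project onto the strings fixed by $u_i$. A circuit can measure $Z_i$. Let $\Pi_i$ project onto the names of words whose last letter lies in factor $i$. In each coset of factor $i$, exactly $m-1$ words end in that factor. Therefore
\begin{equation}\label{eq:paradox}
\sum_i\Pi_i\preceq1,\qquad\frac1m\sum_{j=1}^{m}u_i^j\Pi_iu_i^{-j}\succeq\frac{m-1}m(1-Z_i).
\end{equation}

\textit{The ensembles.}
Fix $d$. Let $\mathcal A$ be the algebra of $d\times d$ matrices over the full group $C^*$-algebra of $\mathsf G$. Its elements are limits of matrix polynomials in the $u_g$, uniformly over all representations. Let $\mathsf t$ be its canonical trace, given by $\mathsf t(a\otimes u_g)=\tr(a)\,1_{g=e}$.

Put $\omega_0=1_d\otimes\ket o\bra o$. For each fixed $X\in\mathcal A$, we have $\tr X\omega_0\to\mathsf t(X)$ uniformly over the oracles. Given projections $Q_y\in\mathcal A$, we take
\begin{equation}\label{eq:ens}
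\rho_y\propto Q_y\omega_0Q_y ,
\end{equation}
with a common normalizing constant. This constant tends to $\bar d=\sum_y\mathsf t(Q_y)$.

\textit{Classifiers without advice.}
Let $E$ be an effect implemented with at most $2^{r/2}$ queries and arbitrary oracle-independent gates. We claim that for fixed $X,X'\in\mathcal A$, uniformly in $E$,
\begin{equation}\label{eq:central}
\E\tr(EX\omega_0X')=\E\tr(EXX'\omega_0)+o(1).
\end{equation}
By approximation and linearity, it suffices to compare $\bra{\nu(h)}E\ket{\nu(g^{-1})}$ with $\bra{\nu(e)}E\ket{\nu(h^{-1}g^{-1})}$ in expectation, for fixed $g,h$.

The set $h^{-1}F$ with the names $w\mapsto\nu(hw)$ defines the same oracle as $(F,\nu)$. So the first expression is the second one with $h^{-1}F$ in place of $F$. By polarization, each entry of the second is a fixed linear combination of acceptance probabilities. These experiments can be simulated with $O(2^{r/2})$ membership queries, after choosing random names for all of $\mathsf B(\Lambda+2r)$. Lemma~\ref{lem:tree} now gives \eqref{eq:central}.

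Apply \eqref{eq:central} with $X=X'=Q_y$ and with $X=X'=1-Q_y$, and add the results. Dropping the second, nonnegative term shows that every such classifier $(E_y)$ satisfies
\begin{equation}\label{eq:noadvice}
\sum_y\E\tr(E_yQ_y\omega_0Q_y)\le\sum_y\E\tr(E_y\omega_0)+o(1)=d+o(1).
\end{equation}

\textit{Quantum advice.}
We use salting together with a moment argument, following the ideas of~\cite{CGLQ,Liu}. Take $2^r$ independent copies of the construction, indexed by a further register $j$. Replace the operators above by their direct sums, and replace $\omega_0$ by its uniform mixture over $j$. The input now has $n=\Theta(r^3)$ qubits.

Fix a circuit of size $s=\lfloor2^{r/4}\rfloor$. Its value $\sum_y\tr(E_yQ_y\omega_0Q_y)$ is the expectation, in the advice state, of a positive operator $\Omega=2^{-r}\sum_j\Omega_j$ with $\|\Omega_j\|=O(1)$. Each entry of $\Omega$ is a sum of functions of at most $2s+1$ copies. To see this, expand each query according to the copy that it addresses.

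Let $t=s^2$ and $\Psi=\Omega^t$. Let $\Psi_j$ be the average of $\Psi$ over copy $j$. In the orthogonal (Efron--Stein) decomposition of $\Psi$, each term involves at most $t(2s+1)$ copies. Hence, in Hilbert--Schmidt norm,
\[
\sum_j\E\|\Psi-\Psi_j\|_2^2\le t(2s+1)\,\E\|\Psi\|_2^2 .
\]
Once the other copies are fixed, $\Psi_j^2$ is an unnormalized advice state independent of copy $j$. So \eqref{eq:noadvice} gives
\[
\E\tr(\Psi_j\Omega_j\Psi_j)\le(d+o(1))\,\E\|\Psi\|_2^2 .
\]
Average over $j$ and use Cauchy--Schwarz to replace $\Psi_j$ by $\Psi$. Since $t(2s+1)2^{-r}\to0$, we obtain
\[
\E\tr\Omega^{2t+1}\le(d+o(1))\,\E\tr\Omega^{2t}.
\]

Let $\xi$ be a uniformly chosen eigenvalue of the random operator $\Omega$. Jensen's inequality gives $(\E\xi^{2t})^{1+1/(2t)}\le\E\xi^{2t+1}$. Therefore $\E\|\Omega\|^{2t}\le2^s(d+o(1))^{2t}$.

By Markov's inequality, $\|\Omega\|$ exceeds $(1+s^{-1/2})(d+o(1))$ with probability at most $2^s(1+s^{-1/2})^{-2s^2}$. There are only $2^{O(sn\log s)}$ circuits of size $s$. By a union bound we can fix an oracle for which all of them, with any advice, succeed on \eqref{eq:ens} with probability at most
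\begin{equation}\label{eq:hard}
d/\bar d+o(1).
\end{equation}
Since $s=2^{\Theta(n^{1/3})}$, it remains to choose the $Q_y$ and to analyse the models.

\textit{Part (b).}
Take $b=k$, $d=1$ and $Q_y=\frac1m\sum_{j=1}^mu_y^j$. Then $\bar d=k/m$, and \eqref{eq:hard} is the stated bound.

The projection $\tilde Q_y=Q_y-Z_y$ has as its range the span of the uniform superpositions over complete cosets of factor $y$. The test $(\tilde Q_y)$ accepts $\rho$ with certainty, and it can be implemented in size $n^2$ with error $o(1)$. A model $\sigma$ therefore passes it with probability at least $1-\gamma-o(1)$. By the gentle measurement lemma,
\[
\textstyle\sum_y\|\sigma_y-\tilde Q_y\sigma_y\tilde Q_y\|_1\le2\sqrt\gamma+o(1).
\]
Distinct cosets of one factor are disjoint, so $\tilde Q_y\Pi_y\tilde Q_y=(1-1/m)\tilde Q_y$. Measuring the $\Pi_y$ thus succeeds on $\sigma$ with probability at least $1-1/m-3\sqrt\gamma-o(1)$.

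\textit{Part (a).}
Take $b=2$ and $m=d=3$, with labels $y\in\{0,1,2\}$. Let $h_i=(u_i-u_i^\dagger)/(\mathrm i\sqrt3)$. This Hermitian operator takes the values $0,1,-1$ on the three eigenspaces of $u_i$, so $u_i$ is a polynomial in $h_i$. Put $W=(h_1+\mathrm ih_2)/2$ and
\[
\Gamma=1+\frac14\begin{pmatrix}0&1&1\\1&0&W\\1&W^\dagger&0\end{pmatrix},\qquad\tfrac12\preceq\Gamma\preceq\tfrac32 .
\]
Obtain $\Gamma^{(y)}$ from $\Gamma$ by setting row and column $y$ to zero and halving the remaining diagonal entries. Then $\sum_y\Gamma^{(y)}=\Gamma$ and $\Gamma^{(y)}\succeq\frac14(1-\ket y\bra y)$. Define
\[
\begin{gathered}
V_y=\Gamma^{1/2}\ket y,\qquad Q_y=1-V_yV_y^\dagger,\\
M_y=\Gamma^{-1/2}\Gamma^{(y)}\Gamma^{-1/2}.
\end{gathered}
\]
We have $V_y^\dagger V_z=\Gamma_{yz}$, so each $V_y$ is an isometry and $\mathsf t(Q_y)=2$. Thus \eqref{eq:hard} equals $1/2+o(1)$.

The $M_y$ form a POVM. The kernel of $M_y$ is the range of $V_y$, and its nonzero eigenvalues are at least $\frac14\cdot\frac23$. Hence
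\begin{equation}\label{eq:MQ}
M_y=Q_yM_yQ_y\succeq Q_y/6 .
\end{equation}
In particular, $\sum_y\tr M_y\rho_y=1/2+o(1)$.

Suppose that $\sigma$ is an $(n^2,\gamma)$-model with $P(\sigma)\le1/2+\gamma$. Write $\approx$ for a difference, in trace norm, that tends to zero as $\gamma\to0$ and $r\to\infty$, uniformly in $\sigma$. A contradiction in this limit proves (a) for some constant $c>0$. The qutrit is stored in two qubits. A test of its unused level lets us project that level out of $\sigma$ at vanishing cost.

Any fixed matrix polynomial in the $u_i$ and $Z_i$ has a block-encoding of size $O(n)$ with constant normalization. Hadamard tests then show that $\tr X\sigma_y\approx\tr X\rho_y$ for every fixed uniform limit $X$ of such polynomials. In particular,
\[
\tr(1-Q_y)\sigma_y\approx0,\qquad\textstyle\sum_y\tr M_y\sigma_y\approx\frac12 .
\]
By \eqref{eq:P}, choose $\omega\succeq\sigma_y$ with $\tr\omega\le1/2+\gamma$. The nonnegative quantity $\sum_y\tr M_y(\omega-\sigma_y)$ equals $\tr\omega-\sum_y\tr M_y\sigma_y$, so it is $\approx0$. Thus $\tr\omega\approx1/2$, and \eqref{eq:MQ} gives $\tr Q_y(\omega-\sigma_y)\approx0$.

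For a positive $X$ and a projection $Q$, we have $\|QX\|_1^2\le\tr(QX)\tr X$. It follows that $Q_y\omega\approx\sigma_y$, and hence
\begin{equation}\label{eq:commute}
Q_y\omega\approx\omega Q_y,\qquad\textstyle\omega=\sum_yM_yQ_y\omega\approx\sum_yM_y\sigma_y .
\end{equation}

Let $D_y=V_y^\dagger\omega V_y\succeq0$. Moving $V_yV_y^\dagger$ or $V_zV_z^\dagger$ past $\omega$ gives
\[
D_y\Gamma_{yz}\approx V_y^\dagger\omega V_z\approx\Gamma_{yz}D_z .
\]
The entries $(0,1)$ and $(0,2)$ give $D_0\approx D_1\approx D_2$. The entry $(1,2)$ then gives $D_0W\approx WD_0$. Taking adjoints as well, we find that $D_0$ approximately commutes with $h_1$ and $h_2$, and hence with $u_1$ and $u_2$. Moreover, $\sum_y\tr D_y=\tr\omega\Gamma\ge\frac12\tr\omega$, so $\tr D_0$ stays bounded away from zero.

By \eqref{eq:commute} and the model property,
\[
\tr Z_iD_0\approx\sum_y\tr(V_0Z_iV_0^\dagger M_y\rho_y)\approx0 .
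\]
The last step holds because $Z_iu_g\ket o=0$ for every fixed $g$ once $r$ is large.

Finally, apply \eqref{eq:paradox} and the approximate invariance of $D_0$. Up to errors that tend to zero,
\[
\tr D_0\ \ge\ \tr\Pi_1D_0+\tr\Pi_2D_0\ \ge\ \tfrac43\tr D_0 .
\]
This contradicts the lower bound on $\tr D_0$. \qed

\end{document}
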